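# Limits on the Search over Decoding Orders for Broadcast with Mutual Information Accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For wireless networks with mutual information accumulation, Urgaonkar and Neely reduced minimum delay routing from a search over decoding orders to a search over $2^n$ relay sets. Their search for minimum delay broadcast remained of size $n!$. We give two obstacles to closing this gap. Both concern exact optimization with arbitrary reciprocal link capacities of polynomial bit length.

First, we consider the set of source channels for which a deadline can be met, with all other links fixed. For routing, this set is a union of fewer than $2^n$ polyhedra. For broadcast, we show unconditionally that $(n!)^{1-o(1)}$ convex sets can be necessary, which nearly matches exhaustive search. Eleven destinations can already require $\Omega(2.2^n)$ sets.

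Second, we encode Subset Sum and satisfiability using $\Theta(\log n)$ binary choices per node. Consequently, broadcast has no $(n!)^{1-\epsilon}$ time algorithm unless, for some $\delta>0$, CNF formulas with $N$ variables and $N^{1+\delta}$ clauses of unbounded width can be decided exponentially faster than $2^N$.

## I. Introduction

Rateless codes let a receiver add up information from several transmissions of a packet. The delivery time then depends on the order in which nodes decode. For a fixed order, the best schedule solves a linear program [2], [3], so about $n!$ linear programs give the optimum in a network of $n$ nodes.

Urgaonkar and Neely [1] showed that, with one destination, the set of participating relays determines the order. This leaves $2^n$ candidates. They noted that their method does not give the same saving for broadcast. In this paper, we ask whether any method can.

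We first count convex subproblems. Fix every link except those of the source, and call the set of source channels that meet a given deadline the *coverage region*. For routing, it consists of at most $2^{n-1}$ convex pieces, and this is tight within a factor of two (Section III). For broadcast, it can need $n!/(\log n)^{O(n)}$ pieces. For a fixed number $K$ of destinations, the count can be exponential in $n$ with base $\Omega(K/\log K)$ (Section IV). These bounds are unconditional, but they do not restrict algorithms that choose their subproblems after seeing the source channel.

To address general algorithms, Section V gives two reductions to broadcast. Subset Sum with $N$ numbers takes $(1+o(1))N/\log N$ nodes. For fixed $0<\delta<1$, satisfiability with $N$ variables and $N^{1+\delta}$ clauses reduces to $2^{o(N)}$ instances with $(1+o(1))N/((1-\delta)\log N)$ nodes each. A $2^{O(n)}$ broadcast algorithm would therefore solve both problems in time $2^{O(N/\log N)}$, up to polynomial factors. All our constructions use arbitrary reciprocal capacities of polynomial bit length and concern the exact optimum.

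Earlier hardness results include NP-completeness of accumulative broadcast [3] and routing [4], and logarithmic inapproximability in a memoryless model [5]. They do not distinguish $2^n$ from $n!$. The closest work in that respect gives $n^{\Omega(n)}$ bounds for channel assignment [6] and permutation constraints [7], also by storing many bits in each position of an order. Those bounds assume the Exponential Time Hypothesis, whose refutation was announced in 2026 [8]–[10]. We do not use that hypothesis. We know of no $2^{o(N)}$ algorithm for either of our starting problems, but their hardness remains an assumption.

The main difficulty is that transmission times are continuous. Extra nodes are needed to force discrete choices, and even one per relay would lose a constant factor in the exponent. We share $o(n)$ such nodes among blocks of relays that operate on widely separated time scales. Our encoding of clauses adapts the dimension reduction of Williams [11] and its Chinese remainder form due to Chen [12].

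If times are read as energies and capacities as gains, the results also apply to the minimum energy accumulative broadcast problem of [3].

## II. Network Model

We use the model of [1]. There is a source $s$ and $n$ other nodes, of which $K$ are destinations. The problem is *routing* if $K=1$, *broadcast* if $K=n$, and *multicast* in general. One node transmits at a time, and only after it has decoded. If node $i$ transmits for time $x$, node $j$ gains information $xC_{ij}$, where $C_{ij}\ge0$. A node decodes when its total reaches $I_{max}=1$. The network is *reciprocal* if $C_{ij}=C_{ji}$. Inputs to algorithms are rational numbers written in binary, and logarithms are to base 2.

A *decoding order* $\prec$ is a sequence of distinct nodes that starts with $s$ and contains all destinations. Its delay is the value of

$$
\begin{aligned}
\text{Minimize: }&\sum_i x_i\\
\text{Subject to: }&\sum_{i\prec j}x_iC_{ij}\ge1\quad\text{for all } j\ne s\text{ in the order},\\
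&x_i\ge0 .
\end{aligned}\tag{1}
$$

The total transmission times of any schedule satisfy (1) for the order in which its nodes decode. Conversely, a solution of (1) is realized by letting the nodes transmit once each, in order. Thus the minimum delay is the least value of (1), and $n!$ linear programs solve broadcast. We use this as our benchmark because the greedy broadcast algorithm of [1] can miss the optimum (Appendix B).

Fix a deadline $T$ and all links not incident to $s$. The *coverage region* $\mathcal C$ is the set of vectors $(C_{sj})_{j\ne s}$ for which the minimum delay is at most $T$. Each order contributes a polyhedron to $\mathcal C$. Indeed, after division by $x_s>0$, the constraints of (1) and the deadline are linear in the quantities $C_{sj}$, $x_i/x_s$ and $1/x_s$.

Call a subset of $\mathcal C$ *separated* if the midpoint of any two of its points lies outside $\mathcal C$. A separated set of size $2^N$ has two consequences:

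- The region $\mathcal C$ is not a union of fewer than $2^N$ convex sets.
- Any description of $\mathcal C$ as the projection of a convex set, with some auxiliary variables restricted to integers, needs at least $N$ integer variables.

The second follows from the midpoint argument of [13]. With fewer variables, two of the points would have integer coordinates of equal parities, and their midpoint would lie in $\mathcal C$.

## III. Minimum Delay Routing

**Theorem 1.** *For routing, $\mathcal C$ is a union of at most $2^{n-1}$ polyhedra. For every $n\ge2$, there is a reciprocal network and a deadline for which $\mathcal C$ has a separated set of size $2^{n-2}$.*

Thus the number of convex pieces reflects the saving found in [1]. The upper bound is a time-reversed form of [1, Theorem 1].

*Proof (Theorem 1):* Fix a source channel in $\mathcal C$ and take a shortest optimal order $s=v_0,v_1,\dots,v_{k+1}$, where $v_{k+1}$ is the destination. Write its constraints as $Ax\ge\mathbf 1$, with $A$ square and triangular. Every optimal $x$ is positive, since a silent relay could be deleted. An optimal vertex therefore has $Ax=\mathbf 1$ with $A$ nonsingular. In particular, $C_{v_iv_{i+1}}>0$.

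Let $y^T=\mathbf 1^TA^{-1}$. Moving $x$ in direction $A^{-1}e_j$ preserves $Ax\ge\mathbf 1$ and changes the delay at rate $y_j$. If $y_j\le0$, this direction has a negative entry, and following it gives an optimal solution with a zero entry. Hence $y>0$, and

$$\sum_{j>i}C_{v_iv_j}y_j=1\qquad(0\le i\le k).$$

These equations recover the order from its set of relays. Suppose $v_{i+1},\dots,v_{k+1}$ and $y_{i+2},\dots,y_{k+1}$ are known, with $i\ge1$. Raise $y_{i+1}$ from zero and evaluate $\sum_{j>i}C_{uv_j}y_j$ for each remaining relay $u$. The sum for $v_i$ first reaches 1 at the true value of $y_{i+1}$. The sums for earlier relays are then still below 1, because each lacks the positive term of its successor. This identifies $v_i$ and $y_{i+1}$ without using the source channel. So one order for each of the $2^{n-1}$ relay sets suffices.

For the lower bound, let $k=n-2$. Take relays $0,\dots,k$ and destination $k+1$, with $C_{ij}=2^{\min(i,j)}$. Let $C_{s0}=1$ and $C_{sj}=1-r_j$ for $j\ge1$, where $0<r_j\le1$. At time 1, node 0 decodes and node $j$ lacks $r_j$. From then on it is optimal for the highest decoded node $i$ to transmit, since it gives every higher node the largest available rate, $2^i$. Integrating the reciprocal of this rate gives delay $1+F(r)$, where

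$$F(r)=2^{-k}r_{k+1}+\sum_{i=1}^k2^{-i}\min(r_i,\dots,r_{k+1}).$$

For $S\subseteq\{1,\dots,k\}$, put $r_j=j$ on $S\cup\{k+1\}$ and $r_j=k+2$ elsewhere. Then $F(r)\ge1$, so rescaling to $F(r)=1/(k+2)$ puts all entries in $(0,1]$. Each minimum is attained at a unique index, and two different sets $S$ give different indices for some minimum. Hence $F$ is strictly larger at their midpoint. These $2^k$ channels are separated for $T=1+1/(k+2)$. ∎

## IV. Minimum Delay Broadcast and Multicast

### A. Characterizing the Coverage Region

For $K\ge6$, define

$$\kappa(K)=\max\left\{\frac{q\,(K-3-2^q)}{K-4}\;:\;q\in\mathbb N,\ 2\le2^q\le K-4\right\}.$$

Then $\kappa(11)=8/7$. Taking $2^q$ near $K/\log K$ shows that $2^{\kappa(K)}=\Omega(K/\log K)$.

**Theorem 2.** *For all large $n$, there is a reciprocal network and a deadline whose broadcast coverage region has a separated set of size at least $n!/(\log n)^{O(n)}$. For each fixed $K\ge6$, the same holds for multicast to $K$ destinations with size $2^{\kappa(K)n-O(1)}$. In both cases the capacities have polynomial bit length, and the separated set lies on a line along which only two source links vary.*

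Thus no regrouping of the $n!$ linear programs into programs convex in the source channel can reduce their number to $(n!)^{1-\epsilon}$. A mixed-integer convex description of $\mathcal C$ needs $(1-o(1))n\log n$ integer variables. Since $2^{8/7}>2.2$, the upper bound of Theorem 1 already fails for eleven destinations.

The proof uses a general construction, which we present first.

### B. Lane and Transmission Structure

An *ordering system* has variables $y_v$, divided into $g$ consecutive blocks of size $b$, and the following rational data:

- for each $v$, an affine function $f_v$ of the variables in earlier blocks, with nonnegative coefficients and constant term;
- weights $W_{uv}=W_{vu}\ge0$ for distinct $u,v$ in the same block;
- four affine *tests* $\psi_1,\dots,\psi_4$, with coefficients of either sign.

A vector $y$ is *admissible* if each block can be ordered so that

$$0\le y_v\le F_v(y):=f_v(y)+\sum_{u\prec v}W_{uv}y_u\qquad\text{for all }v,\tag{2}$$

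where the sum is over the block of $v$. The system is *solvable* if some admissible $y$ has $\psi_i(y)\ge0$ for all $i$.

Let $H\ge2$ be an integer bounding the absolute values of all data, and let $G=(1+H)^{gb}$. We write $\|\cdot\|$ for the $\ell_1$ norm. The following rounding fact is proved in Appendix A.

**Lemma 1.** *Fix the block orders and $\zeta\ge0$. Suppose $0\le y_v\le F_v(y)+\zeta$ for all $v$. Then $\|y\|\le G(1+\zeta)$. Moreover, there is an admissible $\bar y\le y$ with $\|y-\bar y\|\le G\zeta$ such that $\bar y_v\le F_v(\bar y)-\zeta$ whenever $\bar y_v>0$.*

**Lemma 2.** *From an ordering system one can construct, in polynomial time, a reciprocal network with $n=(g+2)b+4$ and with $b+4$ distinguished nodes, called terminals, for which the following are equivalent:*

*(a) The system is solvable.*

*(b) All nodes can decode by time $b+1$.*

*(c) All terminals can decode by time $b+1$.*

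*For systems of bounded encoding length that differ only in the constants $\psi_i(0)$, the networks can be chosen to differ only in four source capacities, each affine in one of these constants.*

The network consists of $b$ cliques, or *lanes*, each forced to transmit for total time exactly 1. A relay that hears only its lane decodes just as this time runs out. Information from outside the lane lets it decode earlier, and so bounds how long it can transmit. This bound will be (2).

*Proof (Lemma 2):* For fixed block orders, the maximum of $\min_i\psi_i(y)$ subject to (2) is the finite value of a linear program of polynomial size. Such a value has polynomial bit length [14, Ch. 10]. We can therefore compute $\beta\in(0,1]$, of polynomial bit length, such that the system is solvable whenever some admissible $y$ has all $\psi_i(y)\ge-2\beta$. Set

$$\zeta=\frac{\beta}{HG},\qquad\eta=\frac{\zeta}{2HG},\qquad\gamma=\frac{\eta^g}{2H(b+1)},$$

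and let $\sigma_v=\eta^t$ for $v$ in block $t$.

*Construction.* Create one relay for each variable. Each lane contains one relay from every block, a *head* and a terminal. Join all pairs within a lane by capacity 1, and join $s$ to each head by capacity 1. Then add the following amounts to the capacities, symmetrically:

- $D_{sv}=\sigma_vf_v(0)$;
- $D_{uv}=W_{uv}$ if $u$ and $v$ are in the same block;
- $D_{uv}=f_{vu}\sigma_v/\sigma_u$ if $u$ is in an earlier block than $v$, where $f_{vu}$ is the coefficient of $y_u$ in $f_v$.

The remaining four terminals are *testers*. Tester $i$ has capacity $1/(b+1)$ to every head. Its capacities to $s$ and to relay $v$ are, respectively,

$$\frac1{b+1}+\gamma(\psi_i(0)+\beta)\qquad\text{and}\qquad\frac1{b+1}+\frac{\gamma\psi_{iv}}{\sigma_v},$$

where $\psi_{iv}$ is the coefficient of $y_v$ in $\psi_i$. All other capacities are zero. Every capacity is nonnegative, and those at $s$ are at most 1. Using common values of $H$ and $\beta$ gives the last claim of the lemma.

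Suppose that $x_s=1$, each lane transmits for total time 1, the terminals are silent, and $x_v=\sigma_vy_v$. Then the total information sent to tester $i$ is

$$1+\gamma(\psi_i(y)+\beta).\tag{3}$$

*(a) implies (b).* Let $y$ solve the system. Lemma 1 with zero error gives $\|y\|\le G$. Applying it with error $\zeta$ gives $\bar y$ with $\psi_i(\bar y)\ge-HG\zeta=-\beta$.

Set $x_s=1$ and $x_v=\sigma_v\bar y_v$. The relay times total at most $\eta G\le1$, so each head can bring its lane's total to 1. Let the source transmit first, then the heads, and then the relays with $\bar y_v>0$, block by block in the given orders.

Before its turn, such a relay $v$ receives at least $1-x_v-\eta\sigma_vG$ through the unit lane capacities. Through the capacities $D$ it receives $\sigma_vF_v(\bar y)\ge x_v+\sigma_v\zeta$. As $\zeta\ge\eta G$, it decodes in time. Silent lane members decode by hearing their whole lane, and testers decode by (3).

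Clearly (b) implies (c).

*(c) implies (a).* Take a solution of (1) with delay at most $b+1$. The node following $s$ forces $x_s\ge1$. Each lane terminal forces the head and relays of its lane to transmit for total time at least 1. All these bounds must be equalities, and all terminals must be silent.

Put $y_v=x_v/\sigma_v$. Order each block by the decoding order, placing absent relays last with $x_v=0$. A relay with $x_v>0$ receives at most $1-x_v$ through the unit lane capacities. Hence $x_v\le\sum_{u\prec v}D_{uv}x_u$, where $u$ ranges over the source and all preceding relays. Divide by $\sigma_v$. A relay $u$ in a later block contributes $f_{uv}(\sigma_u/\sigma_v)^2y_u\le H\eta^2y_u$, so

$$y_v\le F_v(y)+H\eta^2\|y\|.$$

This also holds when $y_v=0$. By Lemma 1, $\|y\|\le G+GH\eta^2\|y\|\le G+\|y\|/2$. Thus $\|y\|\le2G$, and the error term is at most $\zeta$.

The testers decode, so (3) gives $\psi_i(y)\ge-\beta$. Lemma 1 now yields an admissible $\bar y$ with all $\psi_i(\bar y)\ge-2\beta$. By the choice of $\beta$, the system is solvable. ∎

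### C. Encoding Subset Sums

From now on, $M=2^q\ge2$ and $b=J+M-1$ with $J\ge1$. Each block consists of $J$ *items* and $M-1$ *markers*, numbered $1,\dots,M-1$. The block orders are *regular* if the markers of every block appear in increasing order. The *slot* of an item is the number of markers before it in its block. Slots can be chosen independently in $\{0,\dots,M-1\}$, so each item stores $q$ bits.

**Lemma 3.** *Let $a_1,\dots,a_N$ be positive integers, with $1\le N\le gJq$, and let $\tau\in\frac12\mathbb Z$. In time polynomial in $gb$ and the input length, one can construct an ordering system with $g$ blocks of size $b$ that is solvable if and only if $\tau$ is a subset sum of the $a_i$. The target enters only the constant terms of two tests, and does so affinely.*

*Proof (Lemma 3):* Pad the list with zeros and give each item $q$ of the numbers. Sort the $M$ subset sums belonging to item $v$ as $0=A_v(0)\le\dots\le A_v(M-1)$. Let $S=\sum_ia_i$ and $R=MS+1$. Define symmetric weights $w$ within each block by

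- $A_v(i)-A_v(i-1)$ between item $v$ and marker $i$;
- $R$ between two markers;
- $0$ between two items.

Let $\Lambda$ be the total weight of all pairs. For given orders, put $\ell_v=\sum_{u\prec v}w_{uv}$. Then $\sum_v\ell_v=\Lambda$ for all orders. For regular orders, an item in slot $p$ has $\ell_v=A_v(p)$.

Take $f_v=1$ and $W=\epsilon w$, where $\epsilon=1/(16gbM\Lambda^2)$. Write $z_v=(y_v-1)/\epsilon$, and let $z_{ti}$ refer to marker $i$ of block $t$. The tests are

$$\sum_vz_v\ge\Lambda,\qquad\sum_{t,i}i\,z_{ti}\ge gR\sum_{i=1}^{M-1}i(i-1),\qquad\sum_{\text{items }v}z_v=\tau,$$

with the equality counted as two tests.

If $\tau$ is a subset sum, choose regular orders with the corresponding slots. The vector $y_v=1+\epsilon\ell_v$ is admissible because all its entries are at least 1, and it passes the tests.

Conversely, let $y$ be a solution. Induction along each block gives $y_v\le2$. Hence $y_v\le1+2\epsilon\Lambda$, and substituting again in (2) gives $z_v\le\ell_v+2\epsilon\Lambda^2$. The first test says that $\sum_v(z_v-\ell_v)\ge0$. Therefore

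$$\|z-\ell\|\le4gb\epsilon\Lambda^2=\frac1{4M}.$$

Suppose the orders are not regular. By the rearrangement inequality, the weights between markers contribute at most $gR\sum_ii(i-1)-R$ to $\sum_{t,i}i\,\ell_{ti}$. The item weights contribute at most $MS=R-1$. Replacing $\ell$ by $z$ adds at most $1/4$, so the second test fails.

The orders are therefore regular, and $\sum_{\text{items}}\ell_v$ is a subset sum within $1/4$ of $\tau$. Since $\tau\in\frac12\mathbb Z$, it equals $\tau$. ∎

*Proof (Theorem 2):* Let $g=\lfloor(n-4)/b\rfloor-2$, $N=gJq$ and $a_i=3^{i-1}$. Apply Lemmas 3 and 2 to all $\tau\in\frac12\mathbb Z\cap[0,3^N]$. Pad the network to $n$ nodes with nodes joined only to $s$, by capacity 1. The source channel is affine in $\tau$, and only two of its entries vary. For $T=b+1$, it lies in $\mathcal C$ exactly when $\tau$ is a subset sum.

The sum of two distinct subset sums has a ternary digit equal to 1, whereas twice a subset sum has none. The $2^N$ subset sums thus give a separated set.

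For broadcast, take $J=\lfloor n/\log n\rfloor$ and let $M$ be the largest power of two not exceeding $J/\log n$. Then $gJ=n-O(n/\log n)$ and $q=\log n-O(\log\log n)$. Hence $N=n\log n-O(n\log\log n)$, as required.

For multicast, let the terminals be the destinations. Take $b=K-4$ and the value of $q$ attaining $\kappa(K)$. Then $Jq=\kappa(K)b$, so $N=\kappa(K)n-O(1)$. ∎

## V. Complexity of Exact Algorithms

### A. Reductions and Their Consequences

Here an *instance* is a reciprocal network with rational capacities and a deadline. It is *feasible* if the deadline can be met.

**Theorem 3.** *Subset Sum with $N$ positive integers reduces in polynomial time to a broadcast instance with $n=(1+o(1))N/\log N$.*

*Proof (Theorem 3):* Use Lemmas 3 and 2 with $J=\lceil N/\log^3N\rceil$, with $M$ the largest power of two not exceeding $J/\log N$, and with $g=\lceil N/(Jq)\rceil$. Then $b\sim J$, $q\sim\log N$ and $g\to\infty$, which gives the stated $n$. ∎

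Subset Sum can be solved in about $2^{N/2}$ steps by meeting in the middle, so Theorem 3 cannot account for the full exponent of $n!$. For this we use satisfiability. Let $\mathrm{SAT}_\delta$ denote satisfiability of CNF formulas with $N$ variables and at most $N^{1+\delta}$ clauses of arbitrary width.

**Theorem 4.** *Fix $0<\delta<1$. From a formula of $\mathrm{SAT}_\delta$ one can compute, in time $2^{O(N/\log N)}$, a list of broadcast instances such that the formula is satisfiable if and only if one of them is feasible. Each instance has encoding length $N^{O(1)}$ and*

$$n\le(1+o(1))\frac{N}{(1-\delta)\log N}.$$

*For fixed $K\ge6$, the same holds for multicast to $K$ destinations, with $n\le(1+o(1))N/\kappa(K)$.*

The following consequences are immediate. Factors polynomial in the input length are omitted.

1. An $(n!)^\theta$ broadcast algorithm solves $\mathrm{SAT}_\delta$ in time $2^{\theta N/(1-\delta)+o(N)}$. Thus $\theta<1$ is impossible unless $\mathrm{SAT}_\delta$ has an $O(2^{(1-\epsilon)N})$ algorithm for some $\delta,\epsilon>0$.
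2. A $2^{O(n)}$ broadcast algorithm solves Subset Sum, and $\mathrm{SAT}_\delta$ for every $\delta<1$, in time $2^{O(N/\log N)}$.
3. Extending the $2^n$ running time of [1] to eleven destinations solves $\mathrm{SAT}_\delta$ in time $2^{7N/8+o(N)}$ for every $\delta<1$.

### B. Encoding Clauses

There are far more clauses than nodes, so we check them all through a single number. Set

$$k=\lceil\log^2N\rceil,\qquad\Delta=\lceil kN^\delta\log N\rceil,$$

and assume that $J\le N^{1-\delta}/\log^{12}N$ and $M\le N$.

Let $p_{tj}$ be the slot of item $j$ in block $t$. Given positive integers $B$, $\lambda_{t't}$, $\omega_{tj}$ and $\phi_t(p)$, put $o_0=B$ and, for $1\le t\le g$,

$$X_t=\sum_{j=1}^J\omega_{tj}\phi_t(p_{tj}),\qquad o_t=\frac{X_t}{B}\sum_{t'=0}^{t-1}\lambda_{t't}o_{t'},\qquad Z=B^{k-1}\sum_{t=1}^g\lambda_{t,g+1}o_t.\tag{4}$$

**Lemma 4.** *Consider a formula with $N$ variables and $m\le N^2$ nonempty clauses. Suppose each clause consists of at most $k$ literals on distinct variables, and each variable occurs in at most $\Delta$ clauses. In polynomial time one can compute $g\le(1+o(1))N/(Jq)$, an integer $P$, and data for (4) with $\phi_t(0)<\dots<\phi_t(M-1)\le MP$, such that:*

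*(a) For all slots, $Z\le2^{O(N/\log N)}$ and $Z-\lfloor Z\rfloor\le1/4$.*

*(b) The formula is satisfiable if and only if $P$ divides $\lfloor Z\rfloor$ for some choice of slots.*

*Proof (Lemma 4):* Let $r=k\Delta Jq$, which is $O(N/\log^6N)$. Greedily color the variables with $k\Delta$ colors so that variables sharing a clause have different colors. Split each color class into groups of size at most $Jq$. This gives $g\le N/(Jq)+k\Delta=(N+r)/(Jq)$ groups. Represent the variables of group $t$ by distinct bits of $p_{t1},\dots,p_{tJ}$.

A clause shares a group with fewer than $r$ other clauses. We can therefore split the clauses into $r$ classes so that clauses in one class meet disjoint sets of groups. Assign the first $r$ primes greater than $m$ to these classes, and let $P$ be their product. Then $\log P=O(r\log N)$.

We specify the data modulo each prime. For every clause in its class, meeting groups $t_1<\dots<t_h$, set

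$$\lambda_{0t_1}\equiv\lambda_{t_1t_2}\equiv\dots\equiv\lambda_{t_h,g+1}\equiv1.$$

In each of these groups $t$, the clause has exactly one variable, stored in a bit of some $p_{tj}$. Set $\omega_{tj}\equiv1$, and set $\phi_t(p)\equiv1$ whenever that bit of $p$ falsifies the literal. All unspecified residues are zero. By the Chinese remainder theorem, choose each $\lambda$ and $\omega$ in $[1,P]$ and each $\phi_t(p)$ in $(pP,(p+1)P]$.

Expanding (4) gives $Z=\sum_{h\ge1}B^{k-h}V_h$, where

$$V_h=\sum_{1\le t_1<\dots<t_h\le g}\lambda_{0t_1}X_{t_1}\lambda_{t_1t_2}X_{t_2}\cdots X_{t_h}\lambda_{t_h,g+1}.$$

Since $X_t\le JMP^2$, we have $V_h\le Q^h$ for $Q=gJMP^4$. Choose $B=8PQ^{k+1}+1$. The terms with $h>k$ then total at most $2Q^{k+1}/B\le1/4$. Hence

$$\lfloor Z\rfloor=\sum_{h\le k}B^{k-h}V_h\le kB^k.$$

As $\log(kB^k)=O(k^2r\log N)=O(N/\log N)$, this proves (a).

Now work modulo one prime, where $B\equiv1$. The clauses of its class meet disjoint sets of groups. So the product of the $\lambda$'s vanishes unless $t_1,\dots,t_h$ are exactly the groups of one such clause. In that case, the term is 1 if the clause is false and 0 otherwise. Thus $\lfloor Z\rfloor$ is congruent to the number of false clauses in the class. This number is smaller than the prime, which proves (b). ∎

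### C. Multiplication by Decoding Order

*Proof (Theorem 4):* We first reduce the width, following Schuler [15]. Remove tautologies and repeated literals. While some clause has more than $k$ literals, select $k$ of them and branch: either replace the clause by their disjunction, or set all $k$ to false. With $m$ clauses, a branch makes at most $m$ choices of the first kind and $N/k$ of the second. There are at most $(m+1)^{N/k}=2^{O(N/\log N)}$ resulting formulas.

In each of them, at most $N/\log N$ variables occur more than $\Delta$ times. Try all their values, retain them as unused variables, and discard formulas with an empty clause. Apply Lemma 4 to each remaining formula, and enumerate the multiples $\tau$ of $P$ up to $kB^k$. For each $\tau$, we construct an ordering system that is solvable exactly when $\lfloor Z\rfloor=\tau$ for some slots.

*Levels.* Give items the rate $\rho_v=0$. Give marker $i$ of block $t$ the rate

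$$\rho_{ti}=\frac{\phi_t(i)}{\phi_t(i-1)}-1\ge\frac1{MP}.$$

For a vector $\ell$ indexed by items and markers, let $o_t(\ell)$ be the sum of its item entries in block $t$, weighted by $\omega_{tj}$. Keep $o_0=B$, and define the affine functions

$$U_t(\ell)=\frac{\phi_t(0)}B\sum_{t'<t}\lambda_{t't}o_{t'}(\ell),\qquad Z(\ell)=B^{k-1}\sum_{t=1}^g\lambda_{t,g+1}o_t(\ell).$$

Any block orders determine *levels* recursively: for $v$ in block $t$,

$$\ell_v=U_t(\ell)+\sum_{u\prec v}\rho_u\ell_u=U_t(\ell)\prod_{u\prec v}(1+\rho_u).\tag{5}$$

Here $U_t(\ell)\ge1$. For regular orders, the product for an item in slot $p$ is $\phi_t(p)/\phi_t(0)$. So $o_t(\ell)$ and $Z(\ell)$ agree with (4).

*Testing regularity.* Writing $\ell_{ti}$ for marker entries, define the affine function

$$E(\ell)=(MP)^2\sum_{t=1}^g\sum_{i=1}^{M-1}\left[\sum_{i'\le i}\rho_{ti'}\ell_{ti'}-U_t(\ell)\left(\frac{\phi_t(i)}{\phi_t(0)}-1\right)\right].$$

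For any subset $A$ of block $t$, dropping the factors outside $A$ in (5) and telescoping gives

$$\sum_{v\in A}\rho_v\ell_v\ge U_t(\ell)\Big(\prod_{v\in A}(1+\rho_v)-1\Big).$$

So every bracket is nonnegative, and all vanish for regular orders. If a marker $j>i$ precedes marker $i$, then bracket $i$ is at least $U_t(\ell)\rho_{ti}\rho_{tj}\ge(MP)^{-2}$. Thus $E(\ell)=0$ for regular orders and $E(\ell)\ge1$ otherwise.

*Reciprocity.* Replace each rate by the square $\rho'_v=\alpha_v^2$ of a positive rational, with

$$1+\rho_v\le1+\rho'_v\le(1+\xi)(1+\rho_v).$$

Leave the functions $U_t$, $Z$ and $E$ unchanged. Since $U_t$ has nonnegative coefficients, the new levels satisfy $\ell\le\ell'\le(1+\xi)^{gb}\ell$ for all orders. Also $\ell_v\le MP\,U_t(\ell)$, so all levels are at most $2^{N^{O(1)}}$. We can therefore choose $\xi$ and the $\alpha_v$ with polynomial bit length so that $Z$ and $E$ change by at most $1/8$.

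Now impose

$$0\le y_v\le U_t(y)+\sum_{u\prec v}\rho'_uy_u.\tag{6}$$

In the variables $\alpha_vy_v$, this has the form (2) with the symmetric weights $W_{uv}=\alpha_u\alpha_v$.

*Tests.* The first test is

$$\sum_t\left[\sum_{v\in\text{block }t}\rho'_vy_v-U_t(y)\Big(\prod_{v\in\text{block }t}(1+\rho'_v)-1\Big)\right]\ge0.$$

Start from $U_t(y)$ and add the terms $\rho'_vy_v$ in block order. By (6), each addition multiplies the running sum by at most $1+\rho'_v$, with equality exactly when $y_v$ attains its upper bound. Hence every bracket is at most zero, and the test holds exactly when $y=\ell'$.

The other three tests are $E(y)\le1/2$ and $\tau-1/2\le Z(y)\le\tau+1/2$. At $y=\ell'$, the first of these holds exactly for regular orders. Then $Z(\ell')$ is within $3/8$ of the integer $\lfloor Z\rfloor$ of Lemma 4. So the last two hold exactly when $\lfloor Z\rfloor=\tau$.

*Size.* Lemma 2 converts each system into an instance with

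$$n=(g+2)b+4\le(1+o(1))\frac{bN}{Jq}.$$

There are $2^{O(N/\log N)}$ instances, each built in polynomial time. For broadcast, take $J=\lfloor N^{1-\delta}/\log^{12}N\rfloor$ and let $M$ be the largest power of two not exceeding $J/\log N$. Then $b\sim J$ and $q\sim(1-\delta)\log N$. For multicast, take $b=K-4$ and $Jq=\kappa(K)b$ as before. ∎

## VI. Conclusions

With arbitrary reciprocal capacities, the worst-case number of convex pieces in the coverage region is $\Theta(2^n)$ for routing and $(n!)^{1-o(1)}$ for broadcast. In this sense, both search sizes in [1] have the right exponent. For general exact algorithms, the factorial bound is conditional on the hardness of $\mathrm{SAT}_\delta$.

Our networks need finely tuned capacities, so the results do not cover geometric path loss or constant-factor approximation. We also leave open whether two destinations can be served optimally in time $2^{O(n)}$.

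## Appendix A: Proof of Lemma 1

List the variables block by block in the given orders, and let $S_i$ be the sum of the first $i$ entries of $y$. Then $S_i\le S_{i-1}+H(1+S_{i-1})+\zeta$, so

$$1+\zeta+S_i\le(1+H)(1+\zeta+S_{i-1}).$$

This gives $\|y\|\le G(1+\zeta)$.

In the same order, define $\bar y_v=\min\{y_v,\max(0,F_v(\bar y)-\zeta)\}$. This vector is admissible and has the required slack at its positive entries. Let $E_i$ be the sum of the first $i$ entries of $y-\bar y$. The $i$th entry is at most $2\zeta+HE_{i-1}$. Since $H\ge2$, we get $\zeta+E_i\le(1+H)(\zeta+E_{i-1})$, and hence $\|y-\bar y\|\le G\zeta$. ∎

## Appendix B: A Simple Example

The greedy broadcast algorithm of [1, Sec. V-D] changes transmitter only when a node decodes. Consider the reciprocal network with

$$C_{s1}=C_{s2}=C_{13}=C_{24}=1,\qquad C_{14}=C_{23}=\tfrac12,$$

and all other capacities zero. Nodes 1 and 2 decode at time 1. If each then transmits for time $2/3$, the broadcast finishes at time $7/3$.

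The greedy algorithm instead keeps one of them transmitting until node 3 or node 4 decodes, at time 2. The last node needs a further $1/2$, giving delay $5/2$. The linear programs (1) are not affected by this example.

## References

[1] R. Urgaonkar and M. J. Neely, "Optimal routing with mutual information accumulation in wireless networks," arXiv:1008.4896.

[2] S. C. Draper, L. Liu, A. F. Molisch, and J. S. Yedidia, "Cooperative routing for wireless networks using mutual-information accumulation," arXiv:0908.3886.

[3] I. Maric and R. D. Yates, "Cooperative multihop broadcast for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 22, no. 6, 2004.

[4] J. Chen, L. Jia, X. Liu, G. Noubir, and R. Sundaram, "Minimum energy accumulative routing in wireless networks," *Proc. IEEE INFOCOM*, 2005.

[5] M. Baghaie, B. Krishnamachari, and A. F. Molisch, "Algorithmic aspects of energy-delay tradeoff in multihop cooperative wireless networks," arXiv:1102.2825.

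[6] A. Socała, "Tight lower bound for the channel assignment problem," arXiv:1407.7162.

[7] E. J. Kim and D. Gonçalves, "On exact algorithms for permutation CSP," arXiv:1203.2801.

[8] OpenAI, "The Exponential Time Hypothesis is false," preprint, Oct. 2026.

[9] Claude (Anthropic), "A $2^{o(n)}$ time algorithm for 3-SAT," manuscript, Oct. 2026.

[10] "A refutation of #ETH via Ring CSPs, and its algorithmic consequences," arXiv:2612.34699.

[11] R. Williams, "On the difference between closest, furthest, and orthogonal pairs," arXiv:1709.05282.

[12] L. Chen, "On the hardness of approximate and exact (bichromatic) maximum inner product," *Proc. CCC*, 2018.

[13] M. Lubin, I. Zadik, and J. P. Vielma, "Mixed-integer convex representability," *Proc. IPCO*, 2017.

[14] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[15] R. Schuler, "An algorithm for the satisfiability problem of formulas in conjunctive normal form," *J. Algorithms*, vol. 54, no. 1, 2005.
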